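# Temporal Extrapolation from Standard Initialization: Gradient Descent Learns the Reversible Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are trained on short sequences and then run on long ones. Guarantees of exact extrapolation for linear RNNs have relied on symmetric initialization, whereas experiments use independent random weights. We determine what gradient descent extrapolates from such standard initialization, at any fixed scale, in wide linear RNNs and in their counterparts with input-dependent transitions. We first show that the learned function vanishes outside a coset of the free group, generated by the training sequences with non-zero labels. When trained on positive examples with the squared hinge loss, it is positive on every sequence in this coset. Gradient descent thus returns exactly the language produced by Angluin's state merging algorithm, and in particular learns parity and the word problem of any finite group from short sequences. We then prove a dichotomy for linear teachers. Memoryless teachers, and pure delays within the training window, are extrapolated at every initialization scale. Every other non-zero teacher fails to be extrapolated for almost every scale and gain. Convergence of training is proved rather than assumed.

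## 1 INTRODUCTION

An over-parametrized network can fit its training data in many ways, and the implicit bias of gradient descent (GD) selects one of them. For a recurrent network this choice matters even with unlimited data, since sequences of length $k$ need not determine its behavior on longer ones.

Cohen-Karlik et al. (2022) studied this question for linear RNNs. They proved that if the initialization is symmetric and GD reaches zero loss, then a memoryless teacher is extrapolated. Their experiments suggested much more. With standard Xavier initialization they observed extrapolation also for teachers with memory, and they proposed a bias towards low dimensional systems as the explanation. Standard initialization is far from both symmetry and zero, so their theory does not apply to it.

We characterize extrapolation from standard initialization in wide networks. The bias we find concerns *where the learned function is zero*. It is easiest to see when each input letter has its own transition matrix, so that the network computes a function on words. The impulse response of a linear RNN is the case of a single letter. Given a set of words $P$, let $\mathrm{cl}(P)$ be the set of words that can be written in the free group as
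$$p_0\,p_1^{-1}p_2\cdots p_{2n-1}^{-1}\,p_{2n},\qquad n\ge0,\quad p_i\in P .$$
In the limit of large width we prove the following.

1. **GD computes this closure.** If $P$ is the set of training words with non-zero label, the trained network vanishes outside $\mathrm{cl}(P)$. When trained on positive examples with the squared hinge loss, it is positive on all of $\mathrm{cl}(P)$. The languages learned in this way are exactly the zero-reversible languages of Angluin (1982).
2. **Pure delays are extrapolated.** This includes memoryless teachers and requires no symmetry. For a stable initialization, the error at width $d$ is at most $d^{-c}$, uniformly over all sequence lengths.
3. **No other linear teacher is extrapolated**, apart from a null set of initialization scales and teacher gains. At the Xavier scale in particular, almost every teacher of any dimension is missed already at the first unseen lag.

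Exact extrapolation from standard initialization therefore does not follow the teacher's dimension. It holds for a delay line of dimension $k$ and fails for a generic teacher of dimension one.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the limit of wide networks. Sections 5, 6 and 7 prove the three results above, and Section 8 discusses their limitations. The Supplementary contains the proofs of convergence and of the finite width estimates.

## 2 RELATED WORK

The closest works are those of Cohen-Karlik et al. (2022, 2023). The second extends the first to symmetric teachers of dimension less than $k/2$, again assuming symmetric initialization and convergence to zero loss. Theorem 7.1 shows that its conclusion does not carry over to standard initialization. Other works identify failures caused by special training sequences (Slutzky et al., 2025) and by large step sizes (Kamber and Parhi, 2026). The failure we prove occurs with unlimited white data and vanishing step size. Katzhendler et al. (2026) derive first order conditions for the limit of GD on state space classifiers, under assumptions on the trajectory. Hardt et al. (2018) prove convergence for a class of linear systems, using a companion form parametrization.

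Emami et al. (2021) analyze wide linear RNNs in the kernel regime, where they train like weighted convolutions. Our scaling is instead the feature learning scaling of Yang and Hu (2021), in which the weights move a distance of order one. Schuessler et al. (2020) and Bordelon et al. (2025) study the structure that learning adds to random recurrent weights, and Diaz-Ortiz et al. (2026) develop a Bayesian mean field theory. Bar et al. (2025) and Seleznova (2026) study untrained networks on long sequences.

We take from Chizat et al. (2024) the idea of describing a wide linear network by GD on one deterministic infinite network. They prove convergence for three feed forward layers, and Zhang and Peyré (2026) give explicit rates for two. Our infinite network is built from the circular operators of Voiculescu (1991). The comparison with finite width adapts the tridiagonalization of Trotter (1984) and the Gaussian conditioning of Bolthausen (2014).

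Angluin (1982) gave an algorithm that merges states to find the smallest zero-reversible language containing a sample. The same operation is known in group theory as folding (Stallings, 1983). State merging during RNN training has been reported by Merrill and Tsilivis (2022) and by van Rossem and Saxe (2025), who also propose an effective model for it. We know of no earlier proof that GD returns the output of a specific state merging algorithm.

## 3 LINEAR RECURRENT NEURAL NETWORKS

A single-input single-output linear RNN of width $d$ has weights $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times1}$ and $C\in\mathbb R^{1\times d}$. It evolves by $s_{t+1}=As_t+Bx_{t+1}$ from $s_0=0$, and outputs $Cs_t$. Suppose that white inputs of length $k$ are labeled by a linear teacher with impulse response $g=(g_j)_{j\ge0}$. The population loss is then
$$\mathcal L(A,B,C)=\frac12\sum_{j=0}^{k-1}\big(CA^jB-g_j\big)^2, \tag{1}$$
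and extrapolation means $CA^jB=g_j$ for all $j$. We call the teacher a ***pure delay*** of lag $j$ if $g_j$ is its only non-zero entry. A memoryless teacher is a pure delay of lag zero.

More generally, let $\Sigma$ be a finite alphabet and let $\theta=((A_a)_{a\in\Sigma},B,C)$. For a word $w=w_1\cdots w_n$ put $A_w=A_{w_1}\cdots A_{w_n}$ and
$$f_\theta(w)=CA_wB .$$
This is an RNN with input-dependent transitions that reads $w$ from right to left. When $|\Sigma|=1$ we identify a word with its length, and $f_\theta$ is the impulse response.

Let $\mathcal S$ be a set of training words, all shorter than $k$, and let
$$\mathcal L(\theta)=\sum_{w\in\mathcal S}\ell_w(f_\theta(w)).$$
Each $\ell_w(z)$ is either a square loss $\frac12(z-y_w)^2$ or the squared hinge loss $\frac12\max(1-z,0)^2$. Equation (1) is a special case. We write $r_w=\ell_w'(f_\theta(w))$ for $w\in\mathcal S$ and $r_w=0$ otherwise, so that $\|r\|^2=2\mathcal L$. A training word is ***active*** if $\ell_w'(0)\ne0$.

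***Standard initialization*** with scales $\sigma,\beta>0$ draws all entries independently, those of $A_a$ from $\mathcal N(0,\sigma^2/d)$ and those of $B,C$ from $\mathcal N(0,\beta^2/d)$. Gaussian Xavier initialization (Glorot and Bengio, 2010) is $\sigma=1$, $\beta=\sqrt2$, up to an $O(1/d)$ change in $\beta$ that does not affect our proofs. All weights are trained by GD with a common step size $\eta$, independent of $d$.

Throughout, $c$ and $M$ denote positive constants that may change between occurrences. They may depend on the training problem and on $\sigma,\beta,\eta$, but not on $d$ or on the test word. "With high probability" means with probability tending to one as $d\to\infty$.

## 4 WIDE NETWORKS HAVE A DETERMINISTIC LIMIT

In this section we describe the infinite network that governs training at large width. Add a letter $\bar a$ for each $a\in\Sigma$, with $\bar{\bar a}=a$, and call the doubled alphabet $\Sigma^\pm$. Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $e_u$ indexed by all words $u$ over $\Sigma^\pm$. For $x\in\Sigma^\pm$ define
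$$R_xe_u=e_{xu}+\begin{cases}e_{u'}&\text{if }u=\bar xu',\\0&\text{otherwise.}\end{cases}$$
Then $R_x^\top=R_{\bar x}$. Write $R_u$ for the product along $u$, and $\tau(X)=\langle e_\emptyset,Xe_\emptyset\rangle$. We map words to the free group on $\Sigma$ by $\bar a\mapsto a^{-1}$. We need three standard facts (see Nica and Speicher, 2006).

* **(F1)** For $w\in\Sigma^*$ we have $R_we_\emptyset=e_w$ and $R_w^\top e_\emptyset=e_{\bar w}$, where $\bar w$ is $w$ reversed and barred. Also $\|R_a^m\|\le m+1$. Indeed, $R_a$ is the sum of an isometry and a contraction that annihilates its range, so only $m+1$ terms of $R_a^m$ survive.
* **(F2)** $\tau(R_u)$ counts the non-crossing pairings of $u$ that match each letter with its bar. This count is invariant under rotation of $u$. Hence $\tau(XY)=\tau(YX)$ on the norm closed algebra $\mathfrak A$ generated by the $R_x$.
* **(F3)** $\langle e_{u'},R_ue_\emptyset\rangle$ is zero unless $u=u'$ in the free group. It is at least one if $u'$ is the reduced form of $u$, as one sees by deleting a letter whenever possible.

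The ***infinite network*** has state space $\mathcal H=\mathcal F\oplus\mathcal F$, with basis $e_{u,B},e_{u,C}$ and with $R_x$ acting on both copies. Abbreviate $e_B=e_{\emptyset,B}$ and $e_C=e_{\emptyset,C}$. The network is initialized at
$$\theta_0=\big((\sigma R_a)_{a\in\Sigma},\ \beta e_B,\ \beta e_C^\top\big).$$
Changes in $A_a$ are measured in the Hilbert–Schmidt norm. As at finite width,
$$\nabla_{C^\top}f(w)=A_wB,\qquad\nabla_Bf(w)=A_w^\top C^\top,\qquad\nabla_{A_a}f(w)=\sum_{w=zaz'}(A_z^\top C^\top)(A_{z'}B)^\top. \tag{2}$$
Note that $f_{\theta_0}\equiv0$. By (F1), *the gradients $\nabla f_{\theta_0}(w)$ of distinct words are orthogonal*.

**Proposition 4.1.** *Gradient flow on the infinite network converges to a point $\theta^0$ of zero loss. For all sufficiently small $\eta>0$, GD converges to a point $\theta^\eta$ of zero loss, and $\theta^\eta\to\theta^0$ as $\eta\to0$.*

**Proposition 4.2.** *Fix a sufficiently small $\eta>0$. With high probability, GD from standard initialization at width $d$ converges to a point $\hat\theta$ of zero loss, and*
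$$|f_{\hat\theta}(w)-f_{\theta^\eta}(w)|\le M^{|w|+1}d^{-c}\qquad\text{for all }w\in\Sigma^*.$$
*If $|\Sigma|=1$ and $A(0)$ is the initial transition matrix, then for each fixed $m$ we also have $\|\hat A^m-A(0)^m\|\le\|(A^\eta)^m-(\sigma R)^m\|+o(1)$ in operator norm.*

The proofs are in Appendices A and B. It remains to understand the deterministic functions $f_{\theta^\eta}$ and $f_{\theta^0}$ on unseen words.

## 5 IMPLICIT BIAS OF GRADIENT DESCENT

Theorem 5.2 below identifies the words on which the trained network is non-zero. We first describe this set in terms of automata.

Let $P\subset\Sigma^*$ be finite and non-empty. Let $G$ be the subgroup of the free group consisting of the products $p_1^{-1}p_2\cdots p_{2n-1}^{-1}p_{2n}$ with $p_i\in P$. The coset $Z=pG$ is the same for all $p\in P$, and $\mathrm{cl}(P)=Z\cap\Sigma^*$.

A finite automaton is ***zero-reversible*** if it has one initial state and one accepting state, and each letter acts as a partial injection on the states. The languages of such automata are also called zero-reversible. This class does not depend on the direction of reading.

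Define an automaton $\mathcal A_P$ as follows. Its states are the cosets $z'G$, where $z'$ is a suffix of a word in $P$. Its initial state is $G$ and its accepting state is $Z$. Each factorization $zaz'\in P$ contributes a transition $z'G\to az'G$ labeled $a$. The next lemma is classical (Angluin, 1982; Stallings, 1983), and we include its short proof.

**Lemma 5.1.** *The automaton $\mathcal A_P$ accepts exactly $\mathrm{cl}(P)$, which is the smallest zero-reversible language containing $P$. If $L$ has a zero-reversible automaton with $n$ states, and $P\subset L$ contains all words of $L$ shorter than $2n$, then $\mathrm{cl}(P)=L$.*

*Proof.* Consider any zero-reversible automaton that accepts all of $P$, and let inverse letters act by the inverse partial injections. Every product $p_0p_1^{-1}\cdots p_{2n}$ takes the initial state to the accepting state. Cancelling a letter against its inverse preserves this property, so all of $\mathrm{cl}(P)$ is accepted. This applies to $\mathcal A_P$. Conversely, a word accepted by $\mathcal A_P$ satisfies $wG=Z$, and so lies in $\mathrm{cl}(P)$.

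For the last claim, let $w=a_T\cdots a_1\in L$, with $T\ge1$, visit the states $q_0,\dots,q_T$. Choose words $\alpha_i$ from $q_0$ to $q_i$ and $\omega_i$ from $q_i$ to $q_T$, all shorter than $n$, with $\alpha_0$ and $\omega_T$ empty. Then $p_i=\omega_ia_i\alpha_{i-1}$ and $\tilde p_i=\omega_i\alpha_i$ lie in $P$, and $w=p_T\,\tilde p_{T-1}^{-1}\,p_{T-1}\cdots\tilde p_1^{-1}p_1$. ∎

**Theorem 5.2.** *Let $\sigma,\beta>0$ be arbitrary, let $P\neq\emptyset$ be the set of active training words, and let $\eta>0$ be sufficiently small.*

*(a) For every $w\notin\mathrm{cl}(P)$ we have $f_{\theta^\eta}(w)=0$.*

*(b) Suppose that all training words in $\mathrm{cl}(P)$ carry the squared hinge loss. Then there is $\varepsilon>0$ such that $f_{\theta^\eta}(w)\ge\varepsilon^{|w|+2}$ for every $w\in\mathrm{cl}(P)$. Moreover, there are $c_1,c_2>0$ such that with high probability the trained network of width $d$ satisfies*
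$$f_{\hat\theta}(w)>d^{-c_1}\iff w\in\mathrm{cl}(P)\qquad\text{for all }|w|\le c_2\log d .$$

*Proof.* We show that GD preserves a grading of the state space, and then that it builds a copy of $\mathcal A_P$ inside the network.

(a) Assign to $e_{u,B}$ the coset $uG$, and to $e_{u,C}$ the coset $uZ$. This splits $\mathcal H$ into orthogonal subspaces $\mathcal H_X$, indexed by the left cosets $X$ of $G$. Call $\theta$ *graded* if
$$B\in\mathcal H_G,\qquad C^\top\in\mathcal H_Z,\qquad A_a\mathcal H_X\subset\mathcal H_{aX}\quad\text{for all }a,X.$$
These are closed linear conditions, and $\theta_0$ satisfies them.

For graded $\theta$ we have $A_zB\in\mathcal H_{zG}$ and $A_z^\top C^\top\in\mathcal H_{z^{-1}Z}$. Hence $f_\theta(w)=0$ unless $w\in Z$. Training words outside $Z$ are inactive, so they have $r_w=0$. For $w\in Z$, each term in (2) is graded, because $wG=Z$ and because $w=zaz'$ implies $z^{-1}Z=az'G$. By induction all iterates are graded, and so is their limit.

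(b) Now $r_w\le0$ for every training word at every step. All entries of $\theta_0$ are non-negative, so by (2) all entries are non-decreasing during training. Given any integer $n_0$, for small $\eta$ we have $r_p<0$ for every $p\in P$ during the first $n_0$ steps. At these steps, entrywise,
$$C_{n+1}^\top\ge\eta|r_p|\sigma^{|p|}R_pB_n,\qquad B_{n+1}\ge\eta|r_p|\sigma^{|p|}R_p^\top C_n^\top.$$
It follows that after $2i\le n_0$ steps, $B$ dominates a positive multiple of $R_{p_1}^\top R_{p_2}\cdots R_{p_{2i}}e_B$, for any choice of words in $P$. Likewise, after $2i+1\le n_0$ steps, $C^\top$ dominates a positive multiple of $R_{p_0}R_{p_1}^\top\cdots R_{p_{2i}}e_B$.

For each state $X$ of $\mathcal A_P$ choose $h_X\in\Sigma^*$ with $X=h_XG$, and let $e_X=e_{h_X,B}$. If $X=z'G$, then $h_X$ is the reduced form of some product $z'p_1^{-1}\cdots p_{2i}$. If $X=z^{-1}Z$, then $h_X$ is the reduced form of some product $z^{-1}p_0\cdots p_{2i}$. Since $A_a\ge\sigma R_a$ entrywise, (F3) gives
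$$\langle e_X,A_{z'}B\rangle>0\ \text{ if }X=z'G,\qquad\langle e_X,A_z^\top C^\top\rangle>0\ \text{ if }X=z^{-1}Z \tag{3}$$
after finitely many steps. Choose $n_0$, depending only on $P$, so that (3) holds by step $n_0-1$ for all suffixes $z'$ and prefixes $z$ of words in $P$.

Consider a transition $X\to aX$ arising from $p=zaz'$. By (2) and (3), the next update makes $\langle e_{aX},A_ae_X\rangle$ positive. Taking $z$ and $z'$ empty in (3) shows that $\langle e_G,B\rangle$ and $\langle e_Z,C^\top\rangle$ are positive too. These finitely many entries never decrease, so in $\theta^\eta$ they are all at least some $\varepsilon\in(0,1)$. The value $f_{\theta^\eta}(w)$ is a sum of non-negative path weights. For $w\in\mathrm{cl}(P)$, the accepting path given by Lemma 5.1 contributes at least $\varepsilon^{|w|+2}$.

Finally, take $c$ and $M$ from Proposition 4.2 and put $c_1=c/2$. If $c_2$ is small and $d$ is large, then $M^{|w|+1}d^{-c}<d^{-c_1}<\frac12\varepsilon^{|w|+2}$ whenever $|w|\le c_2\log d$. ∎

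**Corollary 5.3.** *Let $L\ne\emptyset$ have a zero-reversible automaton with $n$ states, and let $k\ge2n$. Train with the squared hinge loss on the words of $L$ shorter than $k$, and with label zero on any set of words outside $L$ that are shorter than $k$. Then, for small $\eta$, we have $\{w:f_{\theta^\eta}(w)>0\}=L$. Conversely, a language that is not zero-reversible is never obtained in this way from a finite set of positive examples alone.*

*Proof.* Combine Theorem 5.2 with Lemma 5.1. ∎

The corollary covers parity, counting modulo $m$, and deciding whether a product of generators of a finite group is the identity. For parity, words of length at most three suffice. The theorem also predicts specific errors. A network trained on the positive examples $a$, $aa$ and $ab$ of the language "contains an $a$" accepts every word over $\{a,b\}$.

These effects require feature learning. Since the initial gradients are orthogonal, the network linearized at $\theta_0$ outputs zero on every unseen word.

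## 6 PURE DELAYS ARE EXTRAPOLATED

We now return to linear RNNs and the loss (1). With one letter, $\mathrm{cl}(P)$ is the set of non-negative integers in the arithmetic progression generated by $P$. A single lag is its own closure, and this yields extrapolation.

**Theorem 6.1.** *Let the teacher be a pure delay of lag less than $k$. Let $\sigma,\beta>0$ be arbitrary and let $\eta>0$ be sufficiently small. Then $f_{\theta^\eta}=f_{\theta^0}=g$. With high probability, GD at width $d$ converges to weights satisfying*
$$|\hat C\hat A^j\hat B-g_j|\le M^{j+1}d^{-c}\qquad\text{for all }j.$$
*If $\sigma<1$, then with high probability $\sum_{j\ge0}|\hat C\hat A^j\hat B-g_j|\le d^{-c}$.*

*Proof.* Zero loss gives the correct value at the teacher's lag, and Theorem 5.2(a) gives zero elsewhere. Propositions 4.1 and 4.2 now imply all but the last claim.

For the last claim we show that training creates no unstable mode. Here $G$ is trivial, so the grading is by the integers and $A^\eta$ raises degree by one. Complexify $\mathcal H$ and let $|\zeta|=1$. The unitary that multiplies degree $n$ by $\zeta^n$ conjugates $A^\eta$ to $\zeta A^\eta$. The spectrum of $A^\eta$ is therefore invariant under rotations.

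On the other hand, $A^\eta$ is a compact perturbation of $\sigma R$, whose spectral radius is at most $\sigma$ by (F1). By the analytic Fredholm theorem, the spectrum of $A^\eta$ outside the disc of radius $\sigma$ consists of isolated points. Rotation invariance rules these out. For $\sigma<1$ it follows that $\|(A^\eta)^m\|\to0$.

Bai and Yin (1986) proved that $\|A(0)^m\|\le(m+1)\sigma^m+o(1)$ with high probability, for each fixed $m$. Proposition 4.2 then gives
$$\|\hat A^m\|\le2(m+1)\sigma^m+\|(A^\eta)^m\|+o(1)\le\tfrac12$$
for a suitable fixed $m$. For $J\ge k$, the lags beyond $J$ thus contribute at most $M2^{-J/m}$ to the sum. The remaining lags contribute at most $M^{J+2}d^{-c}$. Take $J$ to be a small multiple of $\log d$ and decrease $c$. ∎

For $\sigma<1$, the prediction error on an input of *any* length is therefore at most $d^{-c}\max_t|x_t|$.

**Remark 6.2.** The mechanism differs from the complementary slackness of Cohen-Karlik et al. (2022), which amounts to $AB=0$. For a memoryless teacher only $r_0$ is non-zero in the infinite network. Hence $A$ stays equal to $\sigma R$, $B$ stays in the span of $e_B$ and $e_C$, and $\|A^jB\|=\sigma^j\|B\|$. The state retains past inputs, in directions that the output weights do not read.

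## 7 EXTRAPOLATION FAILS FOR ALL OTHER TEACHERS

Section 6 treated teachers whose unseen response is forced to be zero by the closure. Theorem 7.1 below shows that any other success is a coincidence of the parameters. We attach a gain $s\in\mathbb R$ to the teacher, so that its impulse response is $sg$.

**Theorem 7.1.** *Let $g\ne0$ be any impulse response other than a pure delay of lag less than $k$, and train on the loss (1) with teacher $sg$. Then the set of $(\sigma,\beta,s)$ for which $f_{\theta^0}=sg$ has Lebesgue measure zero.*

*If $g_m\ne0$ for some $m\ge k$, then more is true. For every $\sigma,\beta>0$, we have $f_{\theta^0}(m)=O(s^2)$ as $s\to0$, and $f_{\theta^0}(m)=sg_m$ holds only for isolated values of $s$.*

By Propositions 4.1 and 4.2, a discrepancy in $f_{\theta^0}$ gives, for all small step sizes, an error that stays bounded away from zero as the width grows.

*Proof.* By Lemma C.1, each $f_{\theta^0}(m)$ is a real analytic function of $\sigma$, $\beta$ and the labels, on all of $(0,\infty)^2\times\mathbb R^k$.

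Suppose first that $g_m\ne0$ for some $m\ge k$. By Lemma A.2, $\int_0^\infty\|r\|\,dt=O(s)$ and $\sup_t\|\theta(t)-\theta_0\|=O(s)$. Hence $\theta^0-\theta_0$ is within $O(s^2)$ of the span of $\nabla f_{\theta_0}(0),\dots,\nabla f_{\theta_0}(k-1)$. This span is orthogonal to $\nabla f_{\theta_0}(m)$, so $f_{\theta^0}(m)=O(s^2)$. The analytic function $s\mapsto f_{\theta^0}(m)-sg_m$ is thus not identically zero, which proves both claims in this case.

In the remaining case, $g$ has a first non-zero lag $a$ and a last non-zero lag $b$, with $a<b<k$. Suppose that extrapolation holds on a set of positive measure. By analyticity it then holds for all $(\sigma,\beta,s)$. We reach a contradiction by isolating the interaction between the lags $a$ and $b$, and computing it in a limit.

*Step 1: a doubled flow.* Divide $A$ by $\sigma$, divide $B$ and $C$ by $\beta$, and multiply time by $\beta^2$. The flow then starts from $\theta_0=(R,e_B,e_C^\top)$, and its labels are $y_j=sg_j/(\beta^2\sigma^j)$. Let $\nabla^\rho$ denote the gradient with its $A$ component multiplied by $\rho=\beta^2/\sigma^2$. Consider two networks, both started at $\theta_0$, evolving by
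$$\dot\theta=-\sum_{j<k}r_j\nabla^\rho f_{\theta'}(j),\qquad\dot\theta'=-\sum_{j<k}r'_j\nabla^\rho f_\theta(j), \tag{4}$$
where now $r_j=\sigma^{2j}(f_\theta(j)-u_j)$ and $r_j'=\sigma^{2j}(f_{\theta'}(j)-v_j)$. For $u=v=y$, both coincide with the rescaled gradient flow. With $\Theta_{ji}=\langle\nabla f_\theta(j),\nabla^\rho f_{\theta'}(i)\rangle$ we have
$$\dot r_j=-\sigma^{2j}\sum_i\Theta_{ji}r_i,\qquad\dot r'_j=-\sigma^{2j}\sum_i\Theta_{ij}r'_i. \tag{5}$$
Initially $\Theta=\mathrm{diag}(2+j\rho)$. By Lemma C.1, for every $\rho\ge0$ and $t\in[0,\infty]$, the solution is a convergent power series in small complex $(u,v)$, with coefficients continuous in $\rho$.

*Step 2: a selection rule.* Let $|\zeta|=|\omega|=1$. Let $D$ be the diagonal operator that multiplies a basis vector by $\zeta$ for each unbarred letter, by $\zeta^{-1}$ for each barred letter, and by $\omega^{-1}$ if it lies in the copy of $e_C$. The map
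$$(A,B,C)\mapsto(\zeta D^{-1}AD,\ D^{-1}B,\ \omega CD)$$
fixes $\theta_0$ and multiplies $f(j)$ by $\omega\zeta^j$. Its inverse transpose is the same map with $(\zeta^{-1},\omega^{-1})$. Applying the first map to $\theta$ and the second to $\theta'$ therefore gives the solution of (4) with labels $\omega\zeta^ju_j$ and $(\omega\zeta^j)^{-1}v_j$.

Consequently, every monomial in $f_\theta(m)$ has the form
$$u_{i_0}\cdots u_{i_n}v_{j_1}\cdots v_{j_n},\qquad i_0+\dots+i_n-j_1-\dots-j_n=m. \tag{6}$$
The same holds for $f_{\theta'}(m)$, with $u$ and $v$ exchanged.

Take $m=b+n(b-a)$ with $n\ge1$. Among monomials (6) of degree $2n+1$ with indices in $[a,b]$, the only possibility is $u_b^{n+1}v_a^n$. Since extrapolation holds for all $s$, its coefficient in $f_{\theta(\infty)}(m)$ is zero. This is true for all $\sigma,\rho>0$, and by continuity for $\rho=0$.

From now on let $\rho=0$, so that both transition matrices stay equal to $R$. Set all labels to zero except $u_b$ and $v_a$. By (6), $r_j=0$ for $j<b$ and $r_j'=0$ for $j>a$. The vanishing just proved, together with convergence of the residuals to zero, gives
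$$f_{\theta(\infty)}(m)=u_b\mathbf 1_{m=b}\ \text{ for all }m,\qquad f_{\theta'(\infty)}(j)=v_a\mathbf 1_{j=a}\ \text{ for }j<k. \tag{7}$$

*Step 3: separation of time scales.* Let $\sigma\to0$. All estimates in this step refer to individual coefficients of the power series in $(u_b,v_a)$. We claim that, uniformly in $t$ and in $\sigma\le1$,
$$\theta,\theta'=O(1),\qquad r_j=O(\sigma^{2b}),\qquad\int_0^\infty|r_j|\,dt=O(1),\qquad r_j'=O\big(\sigma^{2a}e^{-\sigma^{2a}t}\big).$$

We use induction on the total degree. The residuals have no constant term. In degree one, the only non-zero ones are $r_b=-\sigma^{2b}e^{-2\sigma^{2b}t}u_b$ and $r_a'=-\sigma^{2a}e^{-2\sigma^{2a}t}v_a$. By (5), a higher coefficient of $r_j$ is the convolution of $\sigma^{2j}e^{-2\sigma^{2j}t}$ with a bounded combination of lower coefficients of $r$, and similarly for $r'_j$. This convolution preserves uniform bounds and integral bounds. For $j\le a$ it also preserves the envelope $e^{-\sigma^{2a}t}$, because $2\sigma^{2j}-\sigma^{2a}\ge\sigma^{2j}$. Integrating (4) then bounds the coefficients of $\theta$ and $\theta'$ of the same degree, which completes the induction.

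Put $t_*=\sigma^{-2a-1}$. Then $\int_0^{t_*}|r_j|\,dt\to0$ and $\int_{t_*}^\infty|r_j'|\,dt\to0$. So $\theta=\theta_0+o(1)$ before $t_*$, and $\theta'=\theta'(\infty)+o(1)$ after $t_*$. Pass to a subsequence along which all coefficients of $-\int_0^\infty r_j\,dt$ and $-\int_0^\infty r_j'\,dt$ converge, and call the limiting formal power series $\pi_j$ and $\pi_j'$. In the limit, (7) still holds, and
$$\theta'(\infty)=\theta_0+\sum_{j\le a}\pi_j'\nabla^0f_{\theta_0}(j),\qquad\theta(\infty)=\theta_0+\sum_{b\le j<k}\pi_j\nabla^0f_{\theta'(\infty)}(j).$$

*Step 4: a spurious lag.* By (2) and (F1), the first formula gives $f_{\theta'(\infty)}(j)=2\pi_j'$. So (7) forces
$$B'=e_B+\tfrac12v_a(R^\top)^ae_C,\qquad C'^\top=e_C+\tfrac12v_aR^ae_B.$$
With $\pi(z)=\sum_j\pi_jz^j$, the second formula reads $B=e_B+\pi(R^\top)C'^\top$ and $C^\top=e_C+\pi(R)B'$. Using (F2),
$$f_{\theta(\infty)}(m)=2\pi_m+v_a\,\tau\big(R^m\,\pi(R^\top)\,R^a\,\pi(R^\top)\big).$$
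By (7), $\pi\ne0$. Let $n\ge b$ be its degree in $z$, and take $m=2n-a>n$. By (F3) only the leading term of $\pi$ contributes, so
$$f_{\theta(\infty)}(m)=v_a\,\pi_n^2\;\tau\big(R^{2n-a}(R^\top)^nR^a(R^\top)^n\big).$$
The trace is at least one, again by (F3), and formal power series have no zero divisors. Hence $f_{\theta(\infty)}(m)\ne0$ although $m>b$. This contradicts (7). ∎

**Corollary 7.2.** *Fix any $\sigma,\beta>0$, any training length $k$ and any teacher dimension $d^*\ge1$. For almost every teacher $(A^*,B^*,C^*)$ of this dimension, $f_{\theta^0}(k)\ne C^*(A^*)^kB^*$.*

*Proof.* The difference is analytic in the teacher's weights, and by Theorem 7.1 it is not identically zero. ∎

## 8 CONCLUSIONS

We characterized exact extrapolation by GD from standard initialization in wide linear recurrent networks. Training preserves a grading inherited from the random weights, and this confines the learned function to the reversible closure of the active examples. With positive examples and the squared hinge loss, the whole closure is attained. The same principle accounts for memoryless teachers, delay lines and group languages. For linear teachers other than delays, extrapolation generically fails.

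The results have several limitations. We have not tracked how large the width must be. The guaranteed horizon is logarithmic in the width, except for delays with $\sigma<1$, where it is unlimited. Theorem 7.1 gives a non-zero error that may be numerically small, so it is compatible with the approximate extrapolation seen in experiments. For teachers supported inside the training window, we have not identified the exceptional null set. Adaptive optimizers and gated architectures remain open.

---

# Supplementary Material

## A Proof of Proposition 4.1

Let $W$ be the set of words over $\Sigma$ shorter than $k$. Let $\Theta(\theta)$ be the Gram matrix of the gradients $\nabla f_\theta(w)$ for $w\in W$, so that $\|\nabla\mathcal L\|^2=r^\top\Theta r$. Gradient flow exists for all time, since $\nabla\mathcal L$ is Lipschitz on bounded sets and $\|\theta(t)-\theta_0\|^2\le t\mathcal L(\theta_0)$.

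We will bound $\Theta$ from below along the flow. View the basis of $\mathcal H$ as the nodes of two trees, in which the children of a node $\nu$ are the nodes $x\nu$. Let $N$ be the diagonal operator that multiplies a node by its depth. A conservation law shows that a gradient can be small only if it lies deep in the trees. We then show that the flow cannot travel that deep.

### A.1 Notation

Let $E=\mathbb R\oplus\mathcal H^\Sigma$. Define Hilbert–Schmidt operators from $E$ to $\mathcal H$ by
$$U=\big(B,\ (A_a-\sigma R_a)_a\big),\qquad V=\big(C^\top,\ (A_a^\top-\sigma R_a^\top)_a\big).$$
Norms of operators with domain $E$ are Hilbert–Schmidt norms.

Define vectors of $E$ as follows. Let $\varphi(\emptyset)=\psi(\emptyset)=(1,0)$. Let $\varphi(az)$ be $A_zB$ placed in slot $a$, and let $\psi(za)$ be $A_z^\top C^\top$ placed in slot $a$. Induction on $|w|$ gives
$$A_wB=\sum_{w=mz}\sigma^{|m|}R_mU\varphi(z),\qquad A_w^\top C^\top=\sum_{w=zm}\sigma^{|m|}R_m^\top V\psi(z). \tag{8}$$

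For $q\in\mathbb R^W$, extended by zero to longer words, put
$$K_m=\sigma^{|m|}\sum_{z,z'}q_{zmz'}\,\varphi(z')\psi(z)^\top,\qquad\mathcal K_qX=\sum_{m\in W}R_mXK_m,\qquad\kappa(q)^2=\sum_{m\in W}\|K_m\|^2.$$
Here $X$ maps $E$ to $\mathcal H$ or to $\mathcal F$. The adjoint is $\mathcal K_q^\top X=\sum_mR_m^\top XK_m^\top$. The corner entry of $K_m$ is $\sigma^{|m|}q_m$, so
$$\kappa(q)\ge\gamma\|q\|,\qquad\gamma=\min(1,\sigma)^k. \tag{9}$$

By (2), the $(C^\top,(A_a^\top)_a)$ components of $\nabla f(w)$ form the operator $\sum_{w=zw'}(A_{w'}B)\psi(z)^\top$. By (8), these components of $\sum_wq_w\nabla f(w)$ equal $\mathcal K_qU$. In the same way, its $(B,(A_a)_a)$ components equal $\mathcal K_q^\top V$. In particular, gradient flow satisfies
$$\dot U=-\mathcal K_r^\top V,\qquad\dot V=-\mathcal K_rU. \tag{10}$$

### A.2 A Conservation Law

**Lemma A.1.** *At every time and for every $q\in\mathbb R^W$, the operator $Y=\mathcal K_qU$ satisfies*
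$$\kappa(q)^2\le\beta^{-2}\|Y\|^2+\sigma^{-2}\|N^{1/2}Y\|^2.$$

*Proof.* For a node $\nu$, let $S_\nu:\mathcal H\to\mathcal F$ send $e_{u\nu}$ to $e_u$, and all other nodes to zero. Set
$$U_\nu=\big(S_\nu B,\ (S_\nu A_a-\sigma R_aS_\nu)_a\big),\qquad V_\nu=\big(S_\nu C^\top,\ (S_\nu A_a^\top-\sigma R_a^\top S_\nu)_a\big).$$
The induction behind (8) gives the same formulas for $S_\nu A_wB$ and $S_\nu A_w^\top C^\top$, with $U_\nu,V_\nu$ in place of $U,V$. Therefore
$$S_\nu\mathcal K_qU=\mathcal K_qU_\nu,\qquad S_\nu\mathcal K_q^\top V=\mathcal K_q^\top V_\nu .$$
Since $\dot U_\nu=S_\nu\dot U$ and $\dot V_\nu=S_\nu\dot V$, every pair $(U_\nu,V_\nu)$ solves (10).

We next compute the initial values. The definition of $R_x$ shows that $S_\nu R_x-R_xS_\nu$ equals $e_\emptyset e_{\nu'}^\top$ if $\nu=x\nu'$, and is zero otherwise. Put $s_\nu=\beta$ for the two roots and $s_\nu=\sigma$ for the other nodes. At time zero, the pairs $(U_\nu,V_\nu)/s_\nu$ then run exactly once through the pairs $(e_\emptyset\xi^\top,0)$ and $(0,e_\emptyset\xi^\top)$, with $\xi$ in the standard basis of $E$.

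Regard (10) as a linear equation on $\mathcal F\otimes(E\oplus E)$, with coefficients determined by the trajectory. Let $T=T(t)$ be its solution operator, and let $J=\mathrm{diag}(I,-I)$. The generator is symmetric and anticommutes with $J$, so $T^\top JT=J$. Since $T$ is invertible, this gives the conservation law
$$TJT^\top=J.$$
Let $\Pi$ select the first component of a pair. As $J\preceq I$, we obtain $\Pi TT^\top\Pi^\top\succeq\Pi J\Pi^\top=I$.

Consider an operator $X$ between spaces of the form $\mathcal F\otimes E'$ whose matrix entries, in the standard bases of the second factors, lie in $\mathfrak A$. Put $\|X\|_\tau^2=\sum_\xi\|X(e_\emptyset\otimes\xi)\|^2$. This is the sum of $\tau(X_{\xi'\xi}^\top X_{\xi'\xi})$ over all entries, so (F2) gives $\|X\|_\tau=\|X^\top\|_\tau$. The operator $\mathcal K_q\Pi T$ is of this kind. Indeed, by Picard iteration it is a norm limit of finite sums of tensor products with first factor in $\mathfrak A$. Hence
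$$\sum_\nu s_\nu^{-2}\|S_\nu Y\|^2=\|\mathcal K_q\Pi T\|_\tau^2=\|T^\top\Pi^\top\mathcal K_q^\top\|_\tau^2\ge\|\mathcal K_q^\top\|_\tau^2=\kappa(q)^2,$$
where the last equality uses (F1).

A node of depth $n$ lies in the subtrees of one root and of $n$ other nodes. Thus $\sum_\nu s_\nu^{-2}S_\nu^\top S_\nu=\beta^{-2}+\sigma^{-2}N$, and the claim follows. ∎

### A.3 Convergence of Gradient Flow

**Lemma A.2.** *There is $\lambda>0$ such that $\Theta(\theta(t))\succeq\lambda I$ for all $t$. It depends only on $\sigma,\beta,k,|\Sigma|$ and an upper bound on $\mathcal L(\theta_0)$. Consequently $\|r(t)\|\le e^{-\lambda t}\|r(0)\|$, and the trajectory has length at most $\|r(0)\|/\sqrt\lambda$.*

*Proof.* Let $\Phi(t)=\int_0^t\kappa(r)\,dt'$ and $\Lambda=e^{\min(N,n)}$. Since $\|\Lambda R_x\Lambda^{-1}\|\le e+1\le4$, Cauchy–Schwarz gives
$$\|\Lambda\mathcal K_qX\|,\ \|\Lambda\mathcal K_q^\top X\|\le M_0\,\kappa(q)\,\|\Lambda X\|,\qquad M_0=4^k\sqrt{|W|}.$$
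Grönwall's inequality applied to (10) yields $\|\Lambda U\|+\|\Lambda V\|\le2\beta e^{M_0\Phi}$. Letting $n\to\infty$, we find that $Y=\mathcal K_qU$ satisfies
$$\|e^NY\|\le2\beta M_0\,\kappa(q)\,e^{M_0\Phi}.$$

Let $q\ne0$. Then $Y\ne0$, by (9) and Lemma A.1. Jensen's inequality gives $\|N^{1/2}Y\|^2\le\|Y\|^2\log(\|e^NY\|/\|Y\|)$. For $z=\kappa(q)/\|Y\|$, Lemma A.1 therefore implies
$$z^2\le\beta^{-2}+\sigma^{-2}\big(M_0\Phi+\log(2\beta M_0z)\big).$$
It follows that $z^2\le\alpha(1+\Phi)$ for some $\alpha=\alpha(\sigma,\beta,M_0)$. Hence
$$q^\top\Theta q\ge\|Y\|^2\ge\frac{\kappa(q)^2}{\alpha(1+\Phi)}. \tag{11}$$

Take $q=r$, and use $\kappa(r)=\dot\Phi$ together with (9). While $r\neq0$,
$$-\frac d{dt}\|r\|=\frac{r^\top\Theta r}{\|r\|}\ge\frac\gamma\alpha\cdot\frac{\dot\Phi}{1+\Phi}.$$
Integration gives $\log(1+\Phi)\le\alpha\|r(0)\|/\gamma$ for all time. By (9) and (11), we may take $\lambda=\gamma^2\alpha^{-1}e^{-\alpha\|r(0)\|/\gamma}$. The last two claims follow because $-\frac d{dt}\|r\|$ is at least $\lambda\|r\|$ and at least $\sqrt\lambda\,\|\dot\theta\|$. ∎

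### A.4 Convergence of Gradient Descent

Call $\theta$ *$M$-bounded* if $B$, $C$ and all $A_a$ have operator norm at most $M$. On such weights, $f_\theta(w)$, its gradient and its Hessian are bounded in terms of $M$ and $|w|$ alone. So $\nabla\mathcal L$ and $\Theta$ are bounded and Lipschitz, uniformly in the width. The next lemma is a standard local argument (cf. Oymak and Soltanolkotabi, 2019).

**Lemma A.3.** *For all $M,\lambda>0$ there are $\varepsilon_0,\eta_0>0$ such that the following holds at every finite or infinite width. Suppose $\theta$ is $M$-bounded, $\Theta(\theta)\succeq\lambda I$, $\mathcal L(\theta)\le\varepsilon_0$ and $\eta\le\eta_0$. Then GD from $\theta$ stays within distance one of $\theta$, keeps $\Theta\succeq\frac\lambda2I$, and converges. Its losses satisfy $\mathcal L_{n+1}\le(1-\eta\lambda/2)\mathcal L_n$, and its $n$-th iterate is within $4\sqrt{\mathcal L_n/\lambda}$ of the limit.*

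*Proof.* Choose a radius $\varrho\le1$ within which $\Theta\succeq\frac\lambda2I$. In this ball $\|\nabla\mathcal L\|^2\ge\lambda\mathcal L$. For small $\eta$, a step from the ball decreases the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. This gives the contraction, and also
$$\sqrt{\mathcal L_n}-\sqrt{\mathcal L_{n+1}}\ge\tfrac14\sqrt\lambda\;\eta\|\nabla\mathcal L\|.$$
The step lengths from time $n$ onwards thus sum to at most $4\sqrt{\mathcal L_n/\lambda}$. If $4\sqrt{\varepsilon_0/\lambda}\le\varrho$, the iterates never leave the ball. ∎

*Proof of Proposition 4.1.* By Lemma A.2, the flow is bounded and converges to a point of zero loss. Fix a time $t$ at which its loss is small. As $\eta\to0$, the GD iterates converge to the flow uniformly on $[0,t]$. Lemma A.3, with $\lambda/2$ in place of $\lambda$, then applies from step $\lfloor t/\eta\rfloor$. So GD converges geometrically, its iterates are bounded uniformly in small $\eta$, and they satisfy $\Theta\succeq\frac\lambda4I$. Moreover,
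$$\limsup_{\eta\to0}\|\theta^\eta-\theta^0\|=O\big(\sqrt{\mathcal L(\theta(t))}\big),$$
and $t$ can be taken arbitrarily large. ∎

## B Proof of Proposition 4.2

Let $\mathcal H_{\le h}$ be the span of the nodes of depth at most $h$. Denote the random initial weights by $A_a(0),B(0),C(0)$, and put $A_{\bar a}=A_a^\top$.

**Lemma B.1.** *Suppose $\dim\mathcal H_{\le h}\le d^{1/4}$, and let $\delta=d^{-1/5}$. With high probability there is an isometry $Q:\mathcal H_{\le h}\to\mathbb R^d$ such that*
$$\|B(0)-\beta Qe_B\|\le\delta,\qquad\|C(0)^\top-\beta Qe_C\|\le\delta,$$
*and $\|(A_x(0)Q-\sigma QR_x)\xi\|\le\delta\|\xi\|$ for all $x\in\Sigma^\pm$ and $\xi\in\mathcal H_{\le h-1}$.*

*Proof.* We construct $q_\nu=Qe_\nu$ by Gram–Schmidt, in order of depth. The two roots come from $B(0)$ and $C(0)^\top$. The vector $q_{x\nu}$ comes from $A_x(0)q_\nu$, which we call the query $(x,\nu)$. The result of every query lies in the range of $Q$.

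At the query $(x,\nu)$, the vector $q_\nu$ is orthogonal to all vectors previously multiplied by $A_x(0)$. Given the past, the component of $A_x(0)q_\nu$ orthogonal to the vectors previously multiplied by $A_{\bar x}(0)$ is therefore an isotropic Gaussian, with variance $\sigma^2/d$ per coordinate.

Consider an entry $\langle q_\mu,A_x(0)q_\nu\rangle=\langle q_\nu,A_{\bar x}(0)q_\mu\rangle$, with $\nu$ of depth less than $h$. Look at the first of the queries $(x,\nu)$ and $(\bar x,\mu)$ to be made. By symmetry we may suppose it is $(x,\nu)$, in which case $\nu\ne\bar x\mu$. There are three possibilities.

* If $\mu$ precedes $x\nu$, the entry is $\mathcal N(0,\sigma^2/d)$.
* If $\mu=x\nu$, it is distributed as $\sigma\chi_{d-j}/\sqrt d$ for some $j\le d^{1/4}$.
* If $\mu$ comes after $x\nu$, it is zero.

The corresponding entry of $\sigma R_x$ is $\sigma$ in the second case and zero in the others. By Gaussian tail bounds and a union bound, with high probability all entries differ by $O(\sqrt{\log d/d})$. The error in operator norm is then $O(d^{-1/4}\sqrt{\log d})\le\delta$. The same tail bounds apply to the roots. ∎

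*Proof of Proposition 4.2.* Let $n_*=\lfloor c_0\log d\rfloor$ and $h=2kn_*$. For small $c_0$, Lemma B.1 applies. With high probability we also have $\|A_a(0)\|\le3\sigma$ for all $a$.

Let $\theta_n=((\sigma R_a+\Delta_a)_a,B,C)$ be the $n$-th GD iterate of the infinite network. By the discrete form of (10), the ranges of $U$ and $V$ lie in $\mathcal H_{\le kn}$. For $n\le n_*$ we can thus define weights of width $d$ by
$$\tilde\theta_n=\big((A_a(0)+Q\Delta_aQ^\top)_a,\ QB,\ CQ^\top\big).$$
These are $M$-bounded, with $M$ independent of $d$, $n$ and small $\eta$. On $\mathcal H_{\le h-1}$ we have $\|\tilde A_xQ-QA_x\|\le\delta$. Hence, for $|w|\le n_*$,
$$\|\tilde A_w\tilde B-QA_wB\|+\|\tilde A_w^\top\tilde C^\top-QA_w^\top C^\top\|\le M^{|w|+1}\delta. \tag{12}$$

By (2) and (12), the residuals and Gram matrices of $\tilde\theta_n$ and $\theta_n$ differ by $O(\delta)$, and
$$\tilde\theta_{n+1}=\tilde\theta_n-\eta\nabla\mathcal L(\tilde\theta_n)+O(\delta).$$
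Let $\epsilon_n$ be the distance from $\tilde\theta_n$ to the true iterate at width $d$. Then $\epsilon_0\le2\delta$, and $\epsilon_{n+1}\le M(\epsilon_n+\delta)$ as long as $\epsilon_n\le1$. For small $c_0$ and large $d$, this gives $\epsilon_n\le d^{-1/10}$ for all $n\le n_*$.

The infinite network converges geometrically, so $\mathcal L(\theta_{n_*})$ and $\|\theta_{n_*}-\theta^\eta\|$ are at most $d^{-c}$. The true iterate at step $n_*$ therefore has loss at most $d^{-c}$ and Gram matrix at least $\frac\lambda8I$. By Lemma A.3, GD converges from there to a point $\hat\theta$ of zero loss with $\|\hat\theta-\tilde\theta_{n_*}\|\le d^{-c}$.

On bounded weights, $f_\theta(w)$ is $M^{|w|+1}$-Lipschitz in $\theta$. Together with (12), this proves the claimed estimate for $|w|\le n_*$. For longer words it holds after enlarging $M$, because both outputs are at most exponential in $|w|$ and $d^{-c}\ge e^{-c|w|/c_0}$.

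Finally, let $|\Sigma|=1$ and fix $m$. At step $n_*$,
$$\tilde A^m-A(0)^m=\sum_{i<m}\tilde A^iQ\Delta Q^\top A(0)^{m-1-i}=Q\big(A^m-(\sigma R)^m\big)Q^\top+O(\delta),$$
by Lemma B.1 applied on both sides of $\Delta$. Replacing $\tilde A$ by $\hat A$ and $A$ by $A^\eta$ costs $o(1)$. ∎

## C Analytic Dependence on the Parameters

**Lemma C.1.** *Consider an equation $\dot x=Y(x,p)\,r(x,p)$ in a Hilbert space, with a finite dimensional parameter $p$ and a finite dimensional residual $r$ satisfying $\dot r=-\Gamma(x,p)\,r$. Assume that $Y$, $r$, $\Gamma$ and the initial point are continuous polynomials. Suppose that for a real $p_0$ the solution converges to a point $x_\infty$ at which $r=0$ and $\Gamma$ is symmetric positive definite. Then for complex $p$ near $p_0$ the solution converges uniformly in $p$, and $x(t)$ is holomorphic in $p$ for every $t\in[0,\infty]$.*

*Proof.* Extend all polynomials to the complexified spaces. On a small ball around $(x_\infty,p_0)$, $Y$ is bounded and the Hermitian part of $\Gamma$ is at least $\lambda I$ for some $\lambda>0$. While a solution is in this ball, $\|r\|$ decays at rate $\lambda$ and $\|\dot x\|\le M\|r\|$.

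Choose $t_0$ so large that the real solution is very close to $x_\infty$ at time $t_0$. For $p$ near $p_0$, the solution exists on $[0,t_0]$, is holomorphic in $p$, and at time $t_0$ is close to $x_\infty$ with small residual. Its remaining length is at most $M\|r(t_0)\|/\lambda$, so it never leaves the ball and converges uniformly in $p$. A uniform limit of holomorphic functions is holomorphic. ∎

For gradient flow on (1), take $x=(A-\sigma R,B,C)$, let $p$ consist of $\sigma$, $\beta$ and the labels, and let $\Gamma=\Theta$. Lemma A.2 verifies the hypothesis at every real $p_0$ with $\sigma,\beta>0$.

For the doubled flow (4), take $p=(\rho,u,v)$ and $p_0=(\rho_0,0,0)$ with $\rho_0\ge0$. The solution at $p_0$ is constant. By (5), $\Gamma$ is diagonal there, with positive entries $\sigma^{2j}(2+j\rho_0)$.
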